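# A Light Touch Needs a Long Memory: The Complexity of Sampling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for heavily constrained problems examine one random constraint at a time, sometimes drawn from a distribution that they learn as they go. We determine, up to subpolynomial factors, how many such checks a bounded-memory algorithm needs to satisfy $m$ linear constraints in $d$ dimensions to accuracy $\epsilon$. The answer is
$$m\cdot\min\{\epsilon^{-2/3},\ \sqrt d\,\log(1/\epsilon),\ d\}.$$
Uniform sampling attains this with $\mathrm{poly}(d,\log m,\log(1/\epsilon))$ bits of memory. The lower bound is unconditional: it allows arbitrary computation, and each check reveals the whole constraint. It holds for memory as large as $m/\mathrm{poly}(d)$ bits. It also holds for adaptively learned sampling distributions, provided they are spread over $\mathrm{poly}(d)$ times as many constraints as there are bits of memory.

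## 1 Introduction

Monotonicity, margin and robustness requirements turn learning problems into convex programs with far more constraints than variables. A popular response is to sample constraints, just as SGD samples training examples (Nedić, 2011; Xu, 2018). With uniform sampling, a simple update finds an $\epsilon$-feasible point in $O(m/\epsilon^2)$ checks. Cotter, Gupta and Pfeifer (2016) proposed learning the sampling distribution instead. Their LightTouch algorithm needs $\tilde O(\epsilon^{-2}+m\epsilon^{-3/2})$ checks, but maintains a weight for every constraint.

This raises two questions. How few checks can a sampling method make? And can a method gain anything from learning its distribution without keeping state for each constraint?

Oracle complexity gives part of the answer. Carmon et al. (2021) showed that about $m\epsilon^{-2/3}$ local queries are necessary and, for large $m$ and $d$, sufficient. However, their hard functions are nonlinear. For the linear constraints common in applications, one query reveals the constraint, so no oracle lower bound can exceed $m$. The only reason to check a linear constraint twice is that it has been forgotten. Existing memory lower bounds for convex optimization (Sharan et al., 2019; Marsden et al., 2022; Menart et al., 2026) concern memory below $d^2$, and say nothing about an algorithm that can store a Hessian.

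We answer both questions for linear constraints and spread-out sampling distributions. The optimal number of checks is essentially the same for every memory size from $\mathrm{poly}(d,\log m,\log(1/\epsilon))$ to $m/\mathrm{poly}(d)$, and uniform sampling attains it.

The difficulty in the lower bound is that the algorithm sees every constraint many times, at moments that it partly controls. The samples are not fresh, and the input cannot be divided among communicating players. We show that a constraint which the algorithm has no means of recognizing has almost no effect on its memory, even when it is drawn repeatedly. We then construct linear programs whose important constraints become recognizable one at a time.

Section 2 states the results and Section 3 develops the lower bound. Section 4 compares them with earlier work, and Section 5 discusses their scope.

## 2 Sampling Constraints with Bounded Memory

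Let $\mathcal W$ be the Euclidean unit ball in $\mathbb R^d$. Let $g_i(w)=\langle a_i,w\rangle-b_i$ for $i\in[m]$, with $\|a_i\|_2\le1$ and $|b_i|\le1$. Some point of $\mathcal W$ is promised to satisfy $g_i\le0$ for all $i$. The task is to
$$\text{find } w\in\mathcal W\text{ with }\max_i g_i(w)\le\epsilon.\tag{1}$$
Any method for constrained optimization must solve at least this problem. Throughout, $d\ge2$, $0<\epsilon\le1/2$, and $\log$ is to base two.

**Table 1: Key notation.**

| Symbol | Description |
|---|---|
| $S$ | Bits of memory, $S\ge1$ |
| $k$ | Spread: no constraint is drawn with probability above $1/k$ |
| $Q$ | Number of constraint checks |
| $P$ | $\min\{\epsilon^{-2/3},\sqrt d\log(1/\epsilon),d\}$ |

An **$(S,k)$-sampler** has an $S$-bit state and free access to a read-only random string and to the step number. Step $t$ proceeds as follows.

1. The sampler chooses a distribution $p_t$ on $[m]$ with $\|p_t\|_\infty\le1/k$.
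2. An index $i_t\sim p_t$ is drawn with fresh randomness.
3. The sampler sees $(i_t,a_{i_t},b_{i_t})$ and updates its state.

After $Q$ steps it outputs a point. The distribution, the update and the output are arbitrary functions of the information available. The sampler *solves* Equation 1 if it succeeds with probability at least $2/3$ on every instance. Uniform sampling is the case $k=m$.

**Theorem 1.** *There is an absolute constant $C$ such that, if $d^CS\le k\le m$, every $(S,k)$-sampler that solves Equation 1 has*
$$Q\ \ge\ m\left(P\cdot2^{-C\sqrt{\log P\,\log\log m}}-1\right).$$

*Proof.* In Section 3.4.

**Theorem 2.** *Equation 1 is solved by a uniform sampler with $S=\mathrm{poly}(d,\log m,\log(1/\epsilon))$ and $Q=mP\cdot\mathrm{polylog}(md)$.*

*Proof.* In Appendix D.

When $\log m=P^{o(1)}$, both bounds are $mP^{1\pm o(1)}$. For example, take $\epsilon=1/d$ and let $m$ be a large fixed power of $d$. A uniform sampler that stores everything needs only $O(m\log m)$ checks. With $m^{0.99}$ bits it needs $md^{1/2-o(1)}$.

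## 3 A Chain Hidden in Noise

We first describe an abstract problem that is hard for samplers. We then encode it in linear constraints, for moderate accuracy in Section 3.2 and for high accuracy in Section 3.3.

### 3.1 Constraints That Cannot Be Recognized Early

The abstract problem is a planted form of pointer chasing (Nisan and Wigderson, 1993). A *key* is a string $u\in\{0,1\}^K$, and $\chi(u)=\pm1$ encodes its first bit. A *cell* is a triple $(\theta,u,u')$ of two keys and a *template* $\theta$ from a finite set $\Theta$.

A **chain** of length $T\ge1$ has a fixed key $v_0$, independent uniform keys $v_1,\dots,v_T$, and $A$ *items*. Each item $\alpha$ has a fixed level $j\in\{0,\dots,T\}$ and a template $\theta_\alpha$ that is a function of $v_0,\dots,v_j$. Its content is a cell:

- For each $j\ge1$, exactly one item of level $j$, called *link $j$*, has content $(\theta_\alpha,v_{j-1},v_j)$.
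- Every other item of level $j$ has content $(\theta_\alpha,v_j,u_\alpha)$, where $u_\alpha$ is an independent uniform key.

Let $Y$ be a table of $m$ independent uniform cells. Give each item an independent uniform position $e_\alpha\in[m]$. The input table $X$ is obtained by writing the items over $Y$, in order of level and with links first within a level.

A sampler that knows $v_j$ can recognize link $j+1$, but must wait about $m$ draws to meet it. The next theorem says that nothing much better is possible.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $D=\max\{A,|\Theta|\}$ and $C_0D^{14}S\le k\le m$. An $(S,k)$-sampler making at most $mT/100$ draws from $X$ outputs $\chi(v_T)$ with probability at most $0.6$.*

*Proof.* In Appendix B.

Say that a chain is **encoded in dimension $d$ at accuracy $\epsilon$** if there is a map from cells to normalized linear constraints such that, with probability at least $0.98$ over $X$:

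- the $m$ constraints have a common solution in $\mathcal W$, and
- the last coordinate of every solution of Equation 1 has sign $\chi(v_T)$.

It remains to encode long chains in few dimensions.

### 3.2 One Stage: About $\sqrt d$ Links

Read a key $u$ as a polynomial of degree less than $K$ over $\mathbb F_2$. Over any field of characteristic two, the graphs of distinct keys share fewer than $K$ points. This is the standard polynomial design (Nisan and Wigderson, 1994). A key can therefore be stored as its graph in $q^2$ coordinates, with every other key having relative overlap at most $\eta=K/q$.

We want a link to say "if $u$ is stored here, then $u'$ is stored there", as in the chain of Carmon et al. (2021). Random links must also be satisfied, so each link must lose about $\eta$ of its signal. A chain of $N$ links then needs $q\approx N$, and hence $N^3$ coordinates. To get down to about $N^2$, we give each key many possible small locations, and charge the loss only to the location actually used.

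**Variables.** Let $K\ge2$ and $H\ge1$, and let $B\ge\max\{K,4\}$ be a power of two. Put $N=B^H$, and let $q$ be the least power of two with $q\ge4KB(2K)^H$.

Take a tree of depth $H$ in which each internal node $\nu$ has children $\nu(i,j)$ for $(i,j)\in\mathbb F_B^2$. It has at most $2N^2$ nodes. Each node has a *block* $x_\nu$ of $q^2$ variables.

- At an internal node, $B^2$ of these variables are the *masses* $t_{\nu(i,j)}$ of its children. The mass of the root is the constant $1$.
- At a leaf $c$, the variables are indexed by $\mathbb F_q^2$. The *score* of a key $u$ is $\ell_{c,u}=\frac1q\sum_{z\in\mathbb F_q}x_c(z,u(z))$.

**The intended point.** Given keys $v_0,\dots,v_{N-1}$, assign *active* nodes to intervals as follows. The root is assigned to $\{0,\dots,N-1\}$. Suppose an internal node $\nu_I$ is assigned to $I$, and let $s=\min I$. Split $I$ into $B$ equal intervals indexed by $i\in\mathbb F_B$, and assign $\nu_I(i,v_s(i))$ to the $i$th. Write $c_s$ for the leaf assigned to $\{s\}$.

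At the intended point $x^\circ$, the block of $\nu_I$ is the indicator of the graph of $v_{\min I}$, over $\mathbb F_B$ or $\mathbb F_q$ as appropriate. All other variables are zero. Active nodes thus have mass one and inactive nodes have mass zero. There are at most $2N$ active nodes.

**Constraints.** Each constraint has a *source* $(c,u)$. Writing $\ell=\ell_{c,u}$, there are three kinds:
$$\ell\le t_\nu\qquad(\nu\text{ is }c\text{ or an ancestor of }c),\tag{2}$$
$$\sum_{i\in\mathbb F_B}\big(t_{\nu(i,u(i))}-\ell\big)\le K(t_\nu-\ell)\qquad(\nu\text{ is a proper ancestor of }c),\tag{3}$$
$$\ell-\ell_{c',u'}\le2\eta\,(t_c-\ell)\qquad(c'\text{ is any leaf}).\tag{4}$$

The *true* constraints are Equations 2 and 3 for each $\nu=\nu_I$, with source $(c_{\min I},v_{\min I})$, and Equation 4 from $(c_s,v_s)$ to $(c_{s+1},v_{s+1})$. A *decoy* is any constraint whose source key is not one of the $v_s$.

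**Lemma 1.** *Let $G=2\cdot3^HN$ and $\ell_s=\ell_{c_s,v_s}$.*

*(a) True constraints involve only active blocks, and hold with equality at $x^\circ$. Every decoy holds at $x^\circ$, and has $0\le\ell\le1/2$ there.*

*(b) If $x$ violates each true constraint by at most $\tau\ge0$, then $1-\ell_s\le2(1-\ell_0)+G\tau$ for every $s$.*

*Proof.* (a) In a true constraint, every mass and score equals one. For a decoy, $0\le\ell\le\eta t_c\le t_c/2$. This gives Equation 2. It also gives Equation 4, since $\ell\le\eta t_c\le2\eta(t_c-\ell)$. In Equation 3, both sides vanish if $\nu$ is inactive. If $\nu$ is active, then $u$ selects fewer than $K$ active children, so the left side is at most $K-B\ell\le K(1-\ell)$.

(b) Define
$$\delta_I=t_{\nu_I}-\ell_{\min I}+\tau,\qquad\Lambda_I=\sum_{s\in I}\big(2\eta\,\delta_{\{s\}}+\tau\big).$$
Equation 2 gives $\delta_I\ge0$. Equation 4 then gives $\ell_{\min I}-\ell_s\le\Lambda_I$ for $s\in I$.

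Let $\eta_h=2\eta(2K)^h$, which is at most $1/(2B)$ for $h\le H$. We claim that
$$\Lambda_I\le\eta_h\delta_I+(3B)^h\tau\qquad\text{when }|I|=B^h.$$
For $h=0$ this is the definition. For $h\ge1$, let $I_i$ be the subintervals of $I$. Equation 3 gives
$$\sum_i\delta_{I_i}\le K\delta_I+B\Lambda_I+B\tau.$$
Summing the inductive hypothesis over the $I_i$ therefore gives
$$\Lambda_I\le K\eta_{h-1}\delta_I+\tfrac12\Lambda_I+\tfrac12\tau+B(3B)^{h-1}\tau,$$
and rearranging proves the claim. At the root, $\delta_I=1-\ell_0+\tau$ and $\eta_H\le1$, which yields (b). ∎

### 3.3 Many Stages: Reusing Coordinates

One stage uses only about $N$ of its roughly $N^2$ blocks. At higher accuracy we can run $L$ stages in the same coordinates, writing stage $l$ at scale $\rho^l$ for a small $\rho$.

A decoy from a late stage may then read a block that an early stage has filled, and see an enormous value. To switch such decoys off, we record the occupied blocks in Bloom filters (Bloom, 1970). We keep one filter per dyadic interval of stages, as in the logarithmic method of Bentley and Saxe (1980).

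**Lemma 2.** *With the parameters of Section 3.2, the following hold provided $2^K\ge100m(T+1)$.*

*(a) A chain of length $T=N-1$ is encoded in dimension $O(N^2q^2)$ at accuracy $\Omega((Nq)^{-3/2})$.*

*(b) For every power of two $L\ge2$, a chain of length $T=LN-1$ is encoded in dimension $O(N(N+L)q^2\log^3(NL))$ at accuracy $2^{-O(L\log^2(NLq))}$.*

*In both cases, $A$ and $|\Theta|$ are bounded by a fixed polynomial in the dimension.*

*Proof.* In Appendix C.

### 3.4 Proof of Theorem 1

Let $\Xi=2^{\sqrt{\log P\log\log m}}$. We may assume $P\ge\Xi^C$, since otherwise the claim is trivial. This implies $(\log m)^C\le\Xi$.

Take $K=\lceil\log(100md)\rceil=O(\log m)$, and let $B$ be the power of two in $[\Xi,2\Xi)$. Whenever $N=B^H\le P$, we have $H\le\sqrt{\log P/\log\log m}$, and so $q\le\Xi^{O(1)}$. Hence there is an absolute constant $c$, independent of $C$, such that for $L\le d$:

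- Lemma 2(a) applies if $N^2\Xi^c\le d$ and $N^{3/2}\Xi^c\le1/\epsilon$;
- Lemma 2(b) applies if $N\max\{N,L\}\,\Xi^c\le d$ and $L\,\Xi^c\le\log(1/\epsilon)$.

If $P\le2\sqrt d\,\Xi^c$, use (a), with $N$ the largest power of $B$ not exceeding $P/(2\Xi^{2c})$.

Otherwise use (b). Take $N$ to be the largest power of $B$ not exceeding $\sqrt d/\Xi^c$, and $L$ the largest power of two not exceeding $P/(\sqrt d\,\Xi^c)$.

In each case the required conditions follow from the definition of $P$, and $P/\Xi^{O(1)}\le T<d$. A sampler that solves Equation 1 therefore finds $\chi(v_T)$ with probability at least $0.98\cdot\frac23>0.6$. Since $D\le d^{O(1)}$, Theorem 3 gives $Q>mT/100$ once $C$ is large enough. ∎

## 4 Theoretical Comparison

**Table 2: Checks needed for Equation 1, ignoring logarithmic factors.**

| Result | Access to constraints | Memory | Checks |
|---|---|---|---|
| Random feasibility updates | Uniform | One vector | $m\epsilon^{-2}$ |
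| LightTouch | Learned distribution | $O(m+d)$ numbers | $m\epsilon^{-3/2}+\epsilon^{-2}$ |
| Asi et al. (2021) | Arbitrary | Not restricted | $m\epsilon^{-2/3}+\epsilon^{-2}$ |
| Liu et al. (2023) | Ordered passes | $d^2$ numbers | $m\sqrt d\log(1/\epsilon)$ |
| Assadi et al. (2019) | Ordered passes | $\mathrm{poly}(d)$ numbers | $md$ |
| **Theorem 2** | Uniform | $\mathrm{poly}(d)$ numbers | $mP$ |
| **Theorem 1** | Adaptive, spread $k$ | Up to $k/d^C$ bits | At least $mP^{1-o(1)}$ |

The three terms of $P$ come from ball acceleration, interior point methods and Clarkson's algorithm. Theorem 2 adapts these known methods to random draws. Theorem 1 shows that each is nearly optimal in its own range. The transitions occur near $\epsilon=d^{-3/4}$ and $\epsilon=2^{-\sqrt d}$.

The closest lower bounds are for the *random-query model* of Raz and Zhan (2020). With independent queries, this is our model with $k=m$ and one-bit cells. Dinur (2024) proved bounded-error time-space trade-offs there for majority and for functions of large total influence. Garg et al. (2026) develop an information-complexity approach, and note that this model and multi-pass streaming are incomparable. Appendix A shares with Dinur's theorem the principle that small memory forces small influence. We need that principle for adaptive distributions and for the whole trajectory of the algorithm, so that it can be applied to one link after another.

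For ordered passes, Assadi et al. (2019) show that two-dimensional linear programming in $r$ passes needs $m^{\Omega(1/r)}$ memory. A bound of that form cannot force more than logarithmically many checks per constraint.

## 5 Practical Considerations

Consider a method that keeps $\mathrm{poly}(d)$ bits and samples from $m\gg\mathrm{poly}(d)$ constraints. Theorem 1 says that, in the worst case, no importance-sampling rule substantially beats the best uniform sampler, unless it sometimes puts probability $1/\mathrm{poly}(d)$ on individual constraints. Under uniform sampling, extra memory is of little use until it reaches $m/\mathrm{poly}(d)$ bits.

The results have several limits.

- LightTouch itself lies outside the lower bound, because it stores $m$ weights and may concentrate them. Sampling without replacement is not covered either.
- Removing the spread condition would give polynomially superlinear time lower bounds for general small-space branching programs. That is far beyond the bounds of Beame et al. (2003).
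- The constant $C$ is large, and has not been optimized.
- Theorem 2 bounds checks and memory, not arithmetic, and it uses the random string as a hash function.

## 6 Conclusions

Up to subpolynomial factors, a bounded-memory sampler needs $\min\{\epsilon^{-2/3},\sqrt d\log(1/\epsilon),d\}$ checks per constraint, even when every check reveals a linear constraint completely. Theorem 3 does not mention linear programming, and applies to any problem in which a chain can be encoded. Closing the subpolynomial gap and treating random reshuffling are natural next steps.

## Appendix A: The Influence of One Cell

Fix the sampler's random string, and divide its $Q$ steps into *rounds* of $n\le k/2$ steps. Let $\kappa_b^Z(M)$ be the law of the state after round $b$, when that round starts from state $M$ and reads table $Z$. Define $\kappa_b^{Z\setminus e}(M)$ in the same way, but with every $p_t$ conditioned on avoiding position $e$. This second law does not depend on $Z_e$. We write $\mathrm{TV}$ for total variation distance.

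**Lemma 3.** *For all $Z$, $b$ and $M$,*
$$\sum_{e=1}^m\mathrm{TV}\big(\kappa_b^Z(M),\kappa_b^{Z\setminus e}(M)\big)\le2\sqrt{Sn}.$$

*Proof.* After $t$ steps of the round, the likelihood ratio of the run avoiding $e$ to the ordinary run is
$$L_e(t)=\prod_{s\le t}\frac{\mathbf 1[i_s\ne e]}{1-p_s(e)}.$$
Let $\mathcal G_e$ be the set of end states that are more likely when $e$ is avoided, and let $M'$ be the end state of the ordinary run. The sum in the lemma equals
$$\mathbb E\sum_{e:\,M'\in\mathcal G_e}(L_e(n)-1)\ \le\ \mathbb E\max_{\mu\in\{0,1\}^S}\ \sum_{e:\,\mu\in\mathcal G_e}(L_e(n)-1).$$
For fixed $\mu$, the inner sum is a martingale. Its increment at step $t$ is $\sum_ep_t(e)\lambda_e-\lambda_{i_t}$, where
$$\lambda_e=\mathbf 1[\mu\in\mathcal G_e]\,\frac{L_e(t-1)}{1-p_t(e)}\in\big[0,(1-1/k)^{-n}\big]\subseteq[0,2].$$
By Hoeffding's lemma, the martingale is sub-Gaussian with variance proxy $n$. The expected maximum of $2^S$ such variables is at most $\sqrt{2nS\ln2}$. ∎

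To pass from one round to a whole run, we use a standard coupling.

**Lemma 4.** *Take two Markov chains with the same initial state and kernels $\kappa_b,\kappa_b'$. Along the trajectory $(M_b)$ of the first, let $\Gamma=\sum_b\mathrm{TV}(\kappa_b(M_{b-1}),\kappa_b'(M_{b-1}))$. The laws of the two trajectories are within $2\,\mathbb E\min\{1,\Gamma\}$ in total variation.*

*Proof.* Couple the steps optimally until the chains first disagree. The probability that this happens at a step where the running sum is still at most one is at most $\mathbb E\min\{1,\Gamma\}$. So is the probability that $\Gamma>1$. ∎

**Lemma 5.** *Let $Y$ be a uniform table, and obtain $Y'$ by writing an independent uniform cell at an independent uniform position $e$. Along the run on $Y$, let*
$$\Gamma=\sum_b\mathrm{TV}\big(\kappa_b^Y(M_{b-1}),\kappa_b^{Y'}(M_{b-1})\big).$$
*Then $\mathbb E\min\{1,\Gamma\}\le6\xi$, where $\xi=2(Q/m)\sqrt{S/n}$.*

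*Proof.* For any trajectory, put $\Gamma^Z=\sum_b\mathrm{TV}(\kappa_b^Z(M_{b-1}),\kappa_b^{Z\setminus e}(M_{b-1}))$. Since $\kappa_b^{Y\setminus e}=\kappa_b^{Y'\setminus e}$, we have $\Gamma\le\Gamma^Y+\Gamma^{Y'}$.

Lemma 3 gives $\mathbb E\Gamma^Y\le\xi$ along the run on $Y$. The pairs $(Y,e)$ and $(Y',e)$ have the same law, so also $\mathbb E\Gamma^{Y'}\le\xi$ along the run on $Y'$.

By Lemma 4, each of these runs is within expected distance $2\xi$ of the run that avoids $e$. Hence $\mathbb E\min\{1,\Gamma^{Y'}\}\le5\xi$ along the run on $Y$. Adding the two bounds completes the proof. ∎

## Appendix B: Analysis of the Chain

We prove Theorem 3 by a hybrid argument in the style of Bennett et al. (1997). Fix the random string. Take $n=\lceil C_1D^9S\rceil$, with $C_1$ large and $C_0$ much larger. Pad $Q$ to a multiple of $n$, so that $Q\le mT/50$.

Let $X_j$ be $Y$ with the items of level at most $j$ written in. Attach to the sampler a *phase*, initially zero. In phase $j<T$, the phase increases by one at the end of any round in which the position of link $j+1$ is drawn. We compare three runs.

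- The **real run** always reads $X$.
- The **ideal run** reads $X_j$ together with link $j+1$ in phase $j<T$, and reads $X$ in phase $T$.
- The **truncated run** $\mathcal R_j$ follows the ideal run until it reaches phase $j$. It then stays in that phase and reads $X_j$.

The ideal run can be coupled to agree with $\mathcal R_j$ until it draws the position of link $j+1$ in phase $j$. Moreover, $\mathcal R_j$ is independent of the positions of all items above level $j$.

**Step 1: the ideal run is slow.** By this independence, the ideal run draws link $j+1$ within the first $m/25$ draws of phase $j$ with probability at most $1/25$. To draw link $T$ in phase $T-1$ within $mT/50$ steps, it must do this for at least $T/2$ values of $j$. By Markov's inequality, that has probability at most $0.08$. Until then the run is independent of $v_T$. Its output is therefore correct with probability at most $0.58$.

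**Step 2: comparing one round.** The item positions are distinct except with probability $A^2/m$, and we restrict to that event. Given $Y$, the items and their positions, the real and ideal runs are Markov chains on (state, phase).

Fix a round $b$, a state $M$ and a phase $j<T$. Let $U$ be the set of items above level $j$, and let $\lambda\in U$ be link $j+1$. For $V\subseteq U$, let $\mu_V$ be the joint law of the indices drawn and the end state, when the table is $X_j$ with the items of $V$ written in. The real round has law $\mu_U$ and the ideal round has law $\mu_{\{\lambda\}}$.

Let $\mathcal B$ be the event that the round draws the positions of at least two items of $U$. The probability of an outcome depends only on the cells that it visits. So, outside $\mathcal B$,
$$\mu_U-\mu_{\{\lambda\}}=\sum_{\alpha\in U\setminus\{\lambda\}}\big(\mu_{\{\alpha\}}-\mu_\emptyset\big).$$
Outside $\mathcal B$, the term for $\alpha$ is supported on outcomes that visit $e_\alpha$ but not $e_\lambda$, and these leave the phase unchanged. The distance between the real and ideal kernels is therefore at most
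$$\beta+\sum_{\alpha\in U\setminus\{\lambda\}}\mathrm{TV}\big(\kappa_b^{X_j}(M),\kappa_b^{X_j+\alpha}(M)\big).\tag{5}$$
Here $X_j+\alpha$ is $X_j$ with item $\alpha$ written in, and $\beta$ is half a sum of at most $2A$ terms of the form $\mu_V(\mathcal B)$.

**Step 3: summing over rounds.** We apply Lemma 4 along the ideal run. By the coupling, the contribution of phase $j$ is at most the sum of Equation 5 over the rounds that $\mathcal R_j$ spends in phase $j$.

First consider $\beta$. Given $\mathcal R_j$, the positions of the items of $U$ are independent and uniform. Within a round, each draw hits a given position not yet hit with conditional probability at most $1/(m-n)$. Two hits at different draws thus have probability at most $2(An/m)^2$. Over all phases and rounds, the $\beta$ terms have expected sum at most
$$T\cdot\frac Qn\cdot2A\left(\frac{An}m\right)^2\le\frac{A^5n}m.$$

Next fix $j$ and $\alpha\in U\setminus\{\lambda\}$. Condition on $v_0,\dots,v_j$, and on the contents and positions of the items of level at most $j$. Then $\mathcal R_j$ is itself a sampler reading $Y$, which substitutes these items on its own. It needs $S'\le3DS$ bits, including the phase and one bit that records a hit.

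Under this conditioning, $e_\alpha$ is uniform, and $e_\alpha$, the content of $\alpha$ and $Y$ are independent. Because $\alpha\ne\lambda$, **both keys of $\alpha$ are still uniform and independent**. Its content therefore has density at most $|\Theta|$ with respect to a uniform cell. By Lemma 5, the sum of its terms in Equation 5, truncated at one, has expectation at most $6|\Theta|\,T\sqrt{S'/n}$.

Since $\min\{1,\cdot\}$ is subadditive, the real and ideal runs are within expected distance
$$\frac{A^2}m+2\left(\frac{A^5n}m+6T^2A|\Theta|\sqrt{\frac{3DS}n}\right)\le0.02.$$
Together with Step 1, this proves Theorem 3. ∎

## Appendix C: Analysis of the Encodings

In both encodings, a template specifies everything about a constraint except its keys. The cell $(\theta,u,u')$ maps to the constraint with template $\theta$ and source key $u$. Only links use $u'$.

Since $2^K\ge100m(T+1)$, with probability at least $0.99$ no cell of $Y$ has a first key among $v_0,\dots,v_T$. We assume this event below.

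### C.1 Proof of Lemma 2(a)

Add a last coordinate $o$, with intended value $\chi(v_T)$. Add the fixed *start* constraint $\ell_{c_0,v_0}\ge1$, whose template ignores the keys in its cell. Also add *output* constraints
$$1-\chi(u)\,o\le4(1-\ell).\tag{6}$$
The true output constraint has source $(c_T,v_T)$. Decoy output constraints hold because $\ell\le1/2$.

The items are the start constraint, at level zero, and the true constraints. The instances of Equation 4 are the links. Every other true constraint has the level of its source key. The leaf $c_s$ depends only on $v_0,\dots,v_s$, so these items form a chain. By Lemma 1(a), the intended point satisfies the entire table.

Suppose every item is violated by at most $\tau=1/(10G)$. Lemma 1(b) gives
$$1-\chi(v_T)\,o\le4(2+G)\tau+\tau<1,$$
so $o$ has the correct sign.

All items are present in $X$ unless two positions collide. We may assume $m\ge200A^2$, as holds whenever Theorem 3 is applied, so a collision has probability at most $0.005$. Lemma 2 is to be read with this standing assumption.

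The intended point has norm at most $R_0=\sqrt{2Nq+1}$. In each constraint, the coefficients and the constant term have total absolute value at most $4B$. Substitute $x=R_0w$ and divide each constraint by $4BR_0$. Since $3^HB\le q$, the resulting accuracy is $\tau/(4BR_0)=\Omega((Nq)^{-3/2})$. ∎

### C.2 Proof of Lemma 2(b)

**Stages.** Stage $l\in[L]$ is a virtual copy of Section 3.2, with keys $v_{(l-1)N},\dots,v_{lN-1}$ and intended point $x^{\circ,l}$. The start constraint belongs to stage $1$ and Equation 6 to stage $L$. Consecutive stages are joined by links
$$1-\ell^{(l+1)}_{c',u'}\le2\big(1-\ell^{(l)}_{c,u}\big).\tag{7}$$
The true link runs from the last key of stage $l$ to the first key of stage $l+1$.

**Addresses.** Let $\Pi$ be the least power of two with $\Pi\ge\max\{2N^2,4NL\log L\}$, and let $R=\lceil\log(400NL)\rceil$. There are actual blocks $z_{r,b}$ of $q^2$ variables, for $r\in[R]$ and $b\in\mathbb Z_\Pi$. Number the tree nodes by distinct elements of $\mathbb Z_\Pi$. For shifts $\sigma_{l,r}$ to be fixed below, the $r$th *address* of node $\nu$ in stage $l$ is $(r,\nu+\sigma_{l,r})$.

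**Flags.** For $1\le i<L$, let $\mathrm{low}(i)$ be the largest power of two dividing $i$, and let $J_i=(i-\mathrm{low}(i),i]$. The binary expansion of $l-1$ partitions $\{1,\dots,l-1\}$ into at most $\log L$ of these intervals. Call their index set $\mathcal P(l)$. If $i\in\mathcal P(l)$ and $l'\in J_i$, then $l-l'<2\,\mathrm{low}(i)$.

Put $\Pi_i=\Pi\,\mathrm{low}(i)/L$, and add *flag* variables $\phi_{r,i,a}$ for $a\in\mathbb Z_{\Pi_i}$. The intended value of $\phi_{r,i,a}$ is one if an active node of some stage in $J_i$ has an address $(r,b)$ with $b\equiv a\pmod{\Pi_i}$. Otherwise it is zero.

Add to stage $i$ the constraints
$$\phi_{r,i,a}\le2(1-\ell).\tag{8}$$
Each flag contributes one item, at the level of the last key of stage $i$. If its intended value is zero, the item is Equation 8 with that key and its leaf as source. Otherwise the item is the trivial constraint $0\le0$. Decoy instances of Equations 7 and 8 hold at the intended values because $\ell\le1/2$.

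**The intended point.** Call $(r,b)$ *clear at stage $l$* if the intended value of $\phi_{r,i,b\bmod\Pi_i}$ is zero for all $i\in\mathcal P(l)$. Put $\rho=1/(16BG)$.

For each stage $l$ and active node $\nu$, write $\rho^lx^{\circ,l}_\nu$ at every address of $\nu$ that is clear at stage $l$. All other blocks are zero. A block that has been written is never clear again, so no block is written twice.

Define the *guard* of an address to be the linear function
$$E_{l,r,b}=\sum_{i\in\mathcal P(l)}\rho^{-2\,\mathrm{low}(i)}\,\phi_{r,i,b\bmod\Pi_i}.$$
At the intended point, an address $(r,b)$ of node $\nu$ in stage $l$ has the following properties.

- If it is clear, its guard is zero. The vector $\rho^{-l}z_{r,b}$ equals $x^{\circ,l}_\nu$ when $\nu$ is active, and has entries in $[0,\rho]$ otherwise.
- If it is not clear, its guard is at least one, and the entries of $\rho^{-l}z_{r,b}$ lie in $[0,E_{l,r,b}]$.

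**Actual constraints.** A virtual constraint $\psi\le0$ with source score $\ell$ involves at most three blocks. Choose an address for each, and replace a block of stage $l$ by $\rho^{-l}z_{r,b}$. Let $E$ be the sum of the guards of the chosen addresses. The actual constraint is
$$\psi\le8B\rho\,(1-\ell)+5BE.\tag{9}$$
The choice of addresses is part of the template. Items use the first clear address of each node, or the first address if none is clear. The start constraint uses the first address and is not relaxed. All these choices depend only on keys up to the item's level, so the items form a chain.

**Feasibility.** Consider an item or a decoy at the intended point.

If some chosen address is not clear, then $E\ge1$, $\psi\le4BE$ and $\ell\le E$. Equation 9 holds because $8\rho\le1$.

If all chosen addresses are clear, a true constraint has $\psi=0$ and $\ell=1$. A decoy has $\psi\le4B\rho$ and $\ell\le1/2$. Equation 9 holds in both cases.

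**Clear addresses exist.** For each $l$ and $r$, the fraction of blocks that are not clear is at most
$$\sum_{i\in\mathcal P(l)}\frac{2N\,\mathrm{low}(i)}{\Pi_i}\le\frac12.$$
This set of blocks does not depend on the shifts of stage $l$. With independent uniform shifts, some active node lacks a clear address with probability at most $2NL\cdot2^{-R}\le0.005$. Fix shifts for which this bound holds over the random keys. Including the events already excluded, the total failure probability is at most $0.02$.

**Soundness.** Outside these events, suppose a point violates every item by at most $\tau$. Decode each active block from the address that the items use. Let $\Delta_l=\max_s\max\{0,1-\ell_s^{(l)}\}$. Let $e_l$ be the maximum of $\tau$, of $\Delta_1,\dots,\Delta_{l-1}$, and of the guards of the addresses used in stages $1,\dots,l$. Thus $e_1=\tau$.

The start constraint, or the relaxed form of Equation 7, gives $1-\ell_0^{(l)}\le11Be_l$. By Equation 9, the true virtual constraints within stage $l$ are violated by at most $8B\rho\Delta_l+16Be_l$. Lemma 1(b) now gives
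$$\Delta_l\le22Be_l+\tfrac12\Delta_l+16GBe_l,\qquad\text{so}\qquad\Delta_l\le40GBe_l.$$
By the relaxed form of Equation 8, each flag $\phi_{r,l,a}$ with intended value zero is at most $3\Delta_l+6Be_l\le121GBe_l$.

Put $\Omega=121GBL\rho^{-2}$ and $\bar e_l=\tau\prod_{i<l}\Omega^{\mathrm{low}(i)}$. We show by induction that $e_l\le\bar e_l$. A guard used in stage $l+1$ contains only flags with intended value zero, so it is at most
$$\sum_{i\in\mathcal P(l+1)}\rho^{-2\,\mathrm{low}(i)}\cdot121GB\,\bar e_i\ \le\sum_{i\in\mathcal P(l+1)}\frac{\bar e_{i+1}}L\ \le\ \bar e_{l+1}.$$
Also $\Delta_l\le\bar e_{l+1}$, which completes the induction.

Since $\sum_{i<L}\mathrm{low}(i)=\frac12L\log L$, the output constraint gives
$$1-\chi(v_T)\,o\le5\Delta_L+6Be_L\le\tau\,\Omega^{1+\frac12L\log L}.$$
This is less than one for $\tau=\Omega^{-2L\log L}$.

**Size.** There are at most $R\Pi(q^2+\log L)+1$ coordinates. The intended point has entries in $[-1,1]$, all coefficients are at most $\Omega^{O(L)}$, and $\log\Omega=O(\log(NLq))$. Normalizing as in Section C.1 gives the stated accuracy. A template consists of a constant number of indices, each with range at most the dimension, and the number of items is at most a constant times the dimension. ∎

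## Appendix D: Analysis of the Uniform Sampler

Round each constraint to $O(d\log(d/\epsilon))$ bits, keeping $\|a_i\|\le1$ and lowering its value on $\mathcal W$ by between $0$ and $\epsilon/2$. It suffices to solve the rounded instance to accuracy $\epsilon/2$. The sampler stores only counters and a polynomial number of constraints with their indices. Everything else is recomputed from these.

### D.1 Weighted Samples from Uniform Draws

An *epoch* consists of $O(m\log(md))$ uniform draws, so it sees every index with high probability. Suppose positive weights $\omega_i$ can be computed from $g_i$ and the stored data.

We use the exponential ranks of Cohen (1997). Take independent standard exponentials $\zeta_{ij}$ from the random string, and for each $j\le s$ keep the index minimizing $\zeta_{ij}/\omega_i$. Repeated draws do not affect the result. We obtain $s$ independent samples proportional to $\omega$. The minima are exponential with rate $\sum_i\omega_i$, so they also estimate this sum.

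Hoeffding's inequality and a union bound over a net give the following.

**Lemma 6.** *Let $\psi_i$ be positive functions, computable from $g_i$ and the stored data, on a subset of a unit ball of dimension $\mathrm{poly}(d)$. Suppose the ratios $\psi_i(z)/\psi_i(\hat z)$ are $O(1)$ and $\Lambda$-Lipschitz. With probability $1-\delta$, an epoch that sees every index and uses $s=\mathrm{poly}(d,1/\kappa,\log(\Lambda/\delta))$ estimates $\sum_i\psi_i(z)$ for all $z$ simultaneously, to within $\kappa\sum_i\psi_i(\hat z)$.*

We give one method for each term of $P$. The sampler runs the method whose term is smallest. Each uses at most $\mathrm{poly}(d,\log m)$ epochs, so a union bound controls the failure probability.

### D.2 The Terms $d$ and $\epsilon^{-2/3}$

For the term $d$, use the reweighting of Clarkson (1995). Sample by weight, take the minimum-norm point satisfying the sample, and double the weights of the constraints that it violates. A polynomial-size sample is a $1/(4d)$-net, so the total weight grows by a factor of at most $1+1/(4d)$ per epoch. Every infeasible iterate violates one of at most $d$ fixed constraints that determine the minimum-norm feasible point. After $j$ such epochs, $2^{j/d}\le me^{j/(4d)}$, so $j=O(d\log m)$.

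For the term $\epsilon^{-2/3}$, we use Theorem 1 of Carmon et al. (2021). For a convex $1$-Lipschitz $f$, it finds a point with value at most $\min_{\mathcal W}f+\epsilon'$ using $O(r^{-2/3}\log^2(1/(\epsilon'r)))$ oracle calls. Each call minimizes $f$ plus a known quadratic over a ball of radius $r$. Additive error a small constant times $\epsilon'^2r$ suffices.

Take $\epsilon'=\epsilon/8$, $r=\epsilon/(8\ln(2m))$, and
$$f(w)=\max\Big\{r\ln\sum_ie^{g_i(w)/r},\ \|w\|-1\Big\}.$$
On a ball of radius $r$, each exponential stays within a factor $e$ of its value at the center. Lemma 6 therefore implements a call in one epoch. The result has $f\le\epsilon/4$, so its projection onto $\mathcal W$ has violation at most $\epsilon/2$. This method is used only when $1/\epsilon\le d^{3/2}$, so its memory is polynomial in $d$ and $\log m$.

### D.3 The Term $\sqrt d\log(1/\epsilon)$

We follow the central path of the Lewis-weight barrier of Lee and Sidford (2019), which Liu et al. (2023) implemented with ordered passes. We give a direct analysis that needs only Lemma 6.

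Let $x=(w,y)\in\mathbb R^{d+1}$. Take the $m'=m+2d$ slacks $y-g_i(w)$ and $2\pm w_j$, and denote them by $s_i(x)$, with gradients $\alpha_i$. Let $f(x)=y$ if $w\in\mathcal W$, and $f(x)=+\infty$ otherwise. Put $p=\lceil\log(2m')\rceil$. For $z=(x,\Sigma)$ with positive slacks and $\Sigma\succ0$, define
$$r_i(z)=\frac{\alpha_i^\top\Sigma\alpha_i}{s_i(x)^2},\qquad\Psi(z)=-\ln\det\Sigma+\frac1p\sum_ir_i(z)^p,\qquad F_t=tf+\Psi.$$
Apply Hadamard's inequality to one of the first $m$ rows together with the coordinate directions of $w$. This shows that $F_t$ has compact sublevel sets, and hence a minimizer $z_t=(x_t,\Sigma_t)$.

**Optimality conditions.** Change coordinates so that $\Sigma_t=I$. Put $h_i=\alpha_i/s_i(x_t)$, $r_i=\|h_i\|^2$ and $\omega_i=r_i^p$. Then
$$\sum_ir_i^{p-1}h_ih_i^\top=I,\qquad c:=\frac2t\sum_i\omega_ih_i\in\partial f(x_t).$$
It follows that $r_i\le1$ and $\sum_i\omega_i=d+1$. The terms with $r_i<1/2$ contribute at most $I/2$ to the first identity, so
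$$\tfrac14I\preceq\sum_i\omega_ih_ih_i^\top\preceq I.$$
By Cauchy–Schwarz, $\|tc\|\le2\sqrt{d+1}$.

**Growth.** Every $z$ lies on a ray $z(\theta)=(x_t+\theta\Delta,e^{\theta U})$, with $U$ symmetric and $\|\Delta\|^2+\|U\|_F^2=1$. We call $\theta$ its distance from $z_t$.

Let $u_i$ be the unit vector along $e^{\theta U/2}h_i$. Put $\beta_i=u_i^\top Uu_i$ and $\gamma_i=\alpha_i^\top\Delta/s_i(x_t+\theta\Delta)$. Then $\varphi_i=\ln r_i(z(\theta))$ satisfies
$$\varphi_i'=\beta_i-2\gamma_i,\qquad\varphi_i''=\|Uu_i\|^2-\beta_i^2+2\gamma_i^2.$$
Using $\beta_i^2\le\|Uu_i\|^2$ and $\beta_i^2\le2\varphi_i'^2+8\gamma_i^2$, we obtain
$$\Psi''=\sum_ie^{p\varphi_i}\big(\varphi_i''+p\varphi_i'^2\big)\ \ge\ \sum_ie^{p\varphi_i}\big(\tfrac18\|Uu_i\|^2+\gamma_i^2\big).$$
This calculation does not use optimality, so $F_t$ is convex along rays from any base point.

For $\theta\le\theta_0=1/(10p)$ we have $|\varphi_i'|\le4$. Each term on the right is then at least $e^{-0.6}$ times its value at zero, and the optimality conditions give $\Psi''\ge1/16$. Since $\Psi'(0)=-t\langle c,\Delta\rangle$,
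$$F_{t'}(z(\theta))-F_{t'}(z_t)\ \ge\ \frac{\theta^2}{32}-2\left|\frac{t'}t-1\right|\sqrt{d+1}\,\theta\qquad(\theta\le\theta_0).\tag{10}$$

Put $\theta_1=\theta_0/10$ and $t'=t\big(1+\theta_1/(100\sqrt{d+1})\big)$. Equation 10 and convexity have two consequences. The minimizer $z_{t'}$ is within distance $\theta_1$ of $z_t$. So is every point whose $F_t$-suboptimality is less than $\theta_1^2/32$.

**One step.** Suppose we hold such a point $\hat z=(\hat x,\hat\Sigma)$. The region
$$\|x-\hat x\|_{\hat\Sigma^{-1}}\le\theta_0,\qquad e^{-\theta_0}\hat\Sigma\preceq\Sigma\preceq e^{\theta_0}\hat\Sigma$$
contains $z_{t'}$. Moreover, $r_i(\hat z)\le2$ and $\sum_ir_i(\hat z)^p=O(d)$. On this region, the ratios $r_i(z)^p/r_i(\hat z)^p$ are $O(1)$, and they are $O(p)$-Lipschitz in coordinates where $\hat\Sigma=I$.

By Lemma 6, one epoch estimates $F_{t'}$ on the region to within $\theta_1^2/100$. Minimizing the estimate gives a point whose $F_{t'}$-suboptimality is less than $\theta_1^2/32$.

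**Initialization.** Let $t_0$ be a small constant times $\theta_1^2/\sqrt d$. Let $z^0$ minimize $F_{t_0}$ for the instance with every $g_i\equiv0$. Finding it requires no checks.

In that instance the first $m$ rows are equal and lie outside the span of the others, so their weights sum to one. Hence $y=2/t_0$, and $r_i=m^{-1/p}\ge1/2$ for $i\le m$. The remaining rows give $\Sigma_{jj}\le9$ for $j\le d$.

Within distance $\theta_1$ of $z^0$, restoring the actual $g_i$ therefore changes each $\ln r_i$ by $O(\sqrt d\,t_0)$. It changes $F_{t_0}$ by $O(\sqrt d\,t_0)<\theta_1^2/64$. By Equation 10 and convexity, the actual minimizer is within $\theta_1$ of $z^0$. One step as above then starts the path.

**Termination.** Let $x^\circ=(w^\circ,0)$, where $w^\circ\in\mathcal W$ is feasible. Then
$$tf(x_t)\le t\langle c,x_t-x^\circ\rangle=2\sum_i\omega_i\Big(1-\frac{s_i(x^\circ)}{s_i(x_t)}\Big)\le2(d+1).$$
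Also $\Psi(\hat z)\ge\Psi(z_t)-2\sqrt{d+1}\,\theta_1$. Hence $\max_ig_i(\hat w)\le\hat y\le4(d+1)/t$. This falls below $\epsilon/2$ after $O(p\sqrt d\log(dp/\epsilon))$ epochs, which completes the proof of Theorem 2. ∎
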